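# Sharp thresholds for the equivalence of marginal and simultaneous predictive classifiers using stratified graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal and simultaneous predictive classifiers built on stratified graphical models are known to be asymptotically equivalent when the training size $m$ grows while the number $n$ of test items and the number $d$ of features stay fixed. We let all three quantities vary and determine exactly when the equivalence holds uniformly over regular problems with at most $n$ test items. The predictive scores are equivalent if and only if $n^2d=o(m)$. The decisions are equivalent if and only if $n=o(\min\{\sqrt{md},\sqrt{m^3/d}\})$, with no assumption on the separation of the classes. For correctly specified models, the error rates are equivalent if and only if $n=o(\min\{m,\sqrt{m^3/d}\})$. Sufficiency follows from finite-sample bounds. Beyond the thresholds, the simultaneous classifier can be no better than guessing while the error rate of the marginal classifier tends to zero.

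## 1 Introduction

A predictive classifier, in the sense of Geisser (1993), scores a labeling of the test data after integrating out the parameters of the class distributions. The marginal classifier performs this integration separately for each test item. The simultaneous classifier performs it once for the whole test set, so that items given the same label inform each other. The second rule requires a search over exponentially many labelings, which makes it important to know when the two rules give the same result.

Corander et al. (2013) established their asymptotic equivalence for conditionally independent features. Nyman et al. (2014a, Theorem 1) extended it to graphical models (GMs) and to the stratified graphical models (SGMs) of Nyman et al. (2014b). They showed that the difference of the log scores tends to zero as the training data grow, with the model and the test data held fixed. Cui et al. (2016) proved an equivalence for Gaussian features under a bound on the dimension, and observed numerically that the simultaneous rule suffers more as the dimension increases. Partition exchangeable features were considered by Amiryousefi (2021). In applications, neither $n$ nor $d$ need be small compared with $m$. The experiments of Nyman et al. (2014a) include test sets five times as large as the training set, and a dataset with 994 features and at most 44 observations per class.

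Results on clustering suggest two ways in which the equivalence could fail. Maximizing jointly over labels and parameters is asymptotically biased (Bryant and Williamson, 1978), and the posterior over partitions can degenerate when the dimension grows at a fixed sample size (Chandra et al., 2023). These results do not determine how much training data prevents either effect.

Here we answer this question for discrete features. We obtain the following necessary and sufficient conditions, in the uniform sense of Definition 3.

| Equivalence of | Condition | Fixed $d$ | Fixed $n\ge2$ |
|---|---|---|---|
| scores | $n=o(\sqrt{m/d})$ | $n=o(\sqrt m)$ | $d=o(m)$ |
| decisions | $n=o(\min\{\sqrt{md},\sqrt{m^3/d}\})$ | $n=o(\sqrt m)$ | $d=o(m^3)$ |
| error rates | $n=o(\min\{m,\sqrt{m^3/d}\})$ | $n=o(m)$ | $d=o(m^3)$ |

The first row is the sharp form of the theorem of Nyman et al. (2014a). The other two are the main results, and they cover ranges in which the difference of the log scores can diverge.

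The article is organized as follows. Section 2 gives a sequential representation of SGMs, and Section 3 expands the ratio of the two scores. Section 4 states the equivalence theorems, and Section 5 gives the examples that make them sharp. The last section discusses the scope of the results. All proofs are in the Appendix.

## 2 Stratified graphical models as sequences of splits

The features are binary, with outcome space $\mathcal X=\{0,1\}^d$. An SGM supplements an undirected graph with strata. The stratum of an edge is a set of outcomes of the common neighbors of its endpoints, given each of which the two endpoint features are independent. The SGM is *decomposable* if the graph is decomposable, no stratified edge lies in a separator, and the stratified edges in each clique share a node. We use the prior of Nyman et al. (2014a) with equivalent sample size $N$, which is recalled in Appendix A.

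The shared node may lie in a separator, so the orderings used within the cliques need not combine into one ordering of the features. We therefore use the following binary form of the staged trees of Smith and Anderson (2008).

**Definition 1 (Split model).** A *split* is a pair $(A_{j0},A_{j1})$ of disjoint non-empty subsets of $\mathcal X$. Its *scope* is the set of features on which membership in these sets depends. Given splits $j=1,\dots,J$, put $A_j=A_{j0}\cup A_{j1}$ and let $\mathcal P_j$ be the partition generated by the first $j$ splits, with $\mathcal P_0=\{\mathcal X\}$. The splits form a *split model* if $\mathcal P_J$ consists of singletons and every $A_j$ is a union of blocks of $\mathcal P_{j-1}$, each of which meets both $A_{j0}$ and $A_{j1}$. The distributions of the model are
$$Q_\theta(x)=\prod_{j=1}^J\theta_j^{1(x\in A_{j1})}(1-\theta_j)^{1(x\in A_{j0})},\qquad \theta\in(0,1)^J, \tag{1}$$
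and the $\theta_j$ have independent Beta$(\alpha_{j1},\alpha_{j0})$ priors.

By the chain rule, every strictly positive distribution $P$ has the form (1) with $\theta_j$ replaced by $\pi_j(x)$, the $P$-probability of $A_{j1}$ given the block of $\mathcal P_{j-1}$ that contains $x$.

**Lemma 1.** *A decomposable SGM with cliques of size at most $w$ has the same marginal likelihood as a split model with at most $2^wd$ splits, scopes of size at most $w$, and hyperparameters at most $N$. This split model contains every strictly positive distribution of the SGM.*

*Proof.* See Appendix A.

Bayesian networks with independent Beta priors are also split models, with one split for each feature and outcome of its parents.

## 3 Calculating the ratio of the predictive scores

There are $K$ classes. Class $k$ has its own fixed split model, a true distribution $P_k$, and $m_k$ training items drawn from $P_k$. The test items $X_1,\dots,X_n$ have uniformly distributed labels $Y_i$, and $X_i$ has distribution $P_{Y_i}$ given $Y_i$. All items are independent.

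Within one class, let $\beta_{ju}$ be $\alpha_{ju}$ plus the number of training items in $A_{ju}$. Put $\beta_j=\beta_{j0}+\beta_{j1}$ and $p_j=\beta_{j1}/\beta_j$. The predictive distribution of a single item is $\hat P_k=Q_p$. For a labeling $T\in\{1,\dots,K\}^n$, let $\nu_{ju}$ count the test items in $A_{ju}$ that $T$ assigns to the class, and put $\nu_j=\nu_{j0}+\nu_{j1}$. With the class index suppressed and $(b)_a=\Gamma(b+a)/\Gamma(b)$, the two scores are
$$P_{\rm mar}(T)=\prod_{i=1}^n\hat P_{T_i}(X_i),\qquad P_{\rm sim}(T)=\prod_{k=1}^K\prod_j\frac{(\beta_{j0})_{\nu_{j0}}(\beta_{j1})_{\nu_{j1}}}{(\beta_j)_{\nu_j}}.$$
By Lemma 1, these include the scores of Nyman et al. (2014a). Their log ratio
$$R(T)=\log P_{\rm sim}(T)-\log P_{\rm mar}(T)$$
is a sum, over classes and splits, of terms
$$r=\log\frac{(\beta_0)_{\nu_0}(\beta_1)_{\nu_1}}{(\beta)_\nu\,(1-p)^{\nu_0}p^{\nu_1}}.$$
For the $\nu$ items entering such a term, let $\xi_i\in\{0,1\}$ be the side of the split on which item $i$ falls. Put
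$$S=\sum_i(\xi_i-p),\qquad q=S^2-\sum_i(\xi_i-p)^2=\sum_{i\ne i'}(\xi_i-p)(\xi_{i'}-p).$$

**Lemma 2.** *Suppose that $\varepsilon\le p\le1-\varepsilon$ and $\nu\le n\le\beta/\varepsilon$. Then, with $C$ depending only on $\varepsilon>0$,*
$$\left|r-\frac{q}{2\beta p(1-p)}\right|\le\frac{Cn(S^2+n)}{\beta^2}, \tag{2}$$
$$\frac{2S^2}{\beta+\nu}-\frac{Cn}{\beta}\le r\le\frac{C(S^2+n)}{\beta}. \tag{3}$$

*Proof.* See Appendix A.

## 4 Equivalence of the predictive SGM classifiers

Let $T^{\rm mar}$ and $T^{\rm sim}$ maximize the respective scores, with ties resolved by any rule based on the observed data. Their error rates ${\rm err}_{\rm mar}$ and ${\rm err}_{\rm sim}$ are the expected fractions of misclassified test items. We compare the classifiers through
$$\Delta_{\rm sco}=\mathbb E\min\{1,\max_T|R(T)|\},\qquad \Delta_{\rm dec}=\frac1n\,\mathbb E\,\#\{i:T_i^{\rm sim}\ne T_i^{\rm mar}\},$$
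$$\Delta_{\rm err}=|{\rm err}_{\rm sim}-{\rm err}_{\rm mar}|.$$
Note that $\Delta_{\rm err}\le\Delta_{\rm dec}$. We write KL for the Kullback–Leibler divergence.

**Definition 2 (Regular problem).** A problem is *$\kappa$-regular with training size $m\ge1$* if $2\le K\le\kappa$ and the following hold for every class $k$.

1. $m/\kappa\le m_k\le\kappa m$.
2. The model has at most $\kappa d$ splits, scopes of size at most $\kappa$, and hyperparameters in $(0,\kappa]$.
3. $P_k$ factorizes over some directed acyclic graph with at most $\kappa$ parents per node, and all conditional probabilities in the factorization are at least $1/\kappa$.
4. $b_k:=\min_\theta{\rm KL}(P_k\|Q_\theta)\le\kappa(1+d/m)$.

The problem is *correctly specified* if every $b_k$ is zero.

Conditions 2–4 hold for correctly specified decomposable SGMs with bounded cliques, bounded $N$, and clique probabilities bounded away from zero. For a fixed model they hold, with some $\kappa$, for arbitrary strictly positive $P_k$. Node degrees may be unbounded, the graphs may differ between classes, and the $P_k$ may be arbitrarily close to each other.

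Throughout, we write
$$\tau=n/m,\qquad\sigma=\sqrt{d/m}.$$

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, such that every $\kappa$-regular problem satisfies*
$$\Delta_{\rm sco}\le Cn^2d/m, \tag{4}$$
$$\Delta_{\rm dec}\le C\left(\sqrt{\tau(\sigma+1/\sigma)}+\tau^{1/4}\right). \tag{5}$$
*If the problem is correctly specified, both error rates exceed the Bayes error rate by at most $C(\sigma+\tau)$, and*
$$\Delta_{\rm err}\le C\left(\sqrt{\tau\sigma}+\tau^{1/4}\right). \tag{6}$$
*These statements remain true when $T^{\rm sim}$ is replaced by any labeling $T$, computed from the observed data, with $P_{\rm sim}(T)\ge P_{\rm sim}(T^{\rm mar})$.*

*Proof.* See Appendix B.

The last sentence covers the greedy search of Nyman et al. (2014a) when it is started from $T^{\rm mar}$. The comparison with the Bayes error rate also gives a counterpart of their Theorem 2 in growing dimension. If a GM and an SGM are both regular and correctly specified, all four resulting classifiers have asymptotically equal error rates whenever $n+d=o(m)$.

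**Definition 3 (Uniform equivalence).** Let $n=n(m)\ge2$ and $d=d(m)\ge1$. The scores, or the decisions, are *uniformly equivalent* if, for every $\kappa$, the supremum of $\Delta_{\rm sco}$, or of $\Delta_{\rm dec}$, tends to zero as $m\to\infty$. The supremum is over all $\kappa$-regular problems with training size $m$, $d$ features and at most $n$ test items. Uniform equivalence of the error rates is defined in the same way, using $\Delta_{\rm err}$ and correctly specified problems.

**Theorem 2.** *For the marginal and simultaneous predictive classifiers:*

*(a) the scores are uniformly equivalent if and only if $n^2d=o(m)$;*

*(b) the decisions are uniformly equivalent if and only if $n=o(\min\{\sqrt{md},\sqrt{m^3/d}\})$;*

*(c) the error rates are uniformly equivalent if and only if $n=o(\min\{m,\sqrt{m^3/d}\})$.*

*Each condition is already necessary for correctly specified SGMs with empty graphs.*

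*Proof.* See Appendix C.

For fixed $n\ge2$, the probability that the two label vectors differ lies between $\Delta_{\rm dec}$ and $n\Delta_{\rm dec}$. It therefore vanishes uniformly exactly when $d=o(m^3)$.

The threshold in (b) increases with $d$ up to $d=m$ and then decreases. This shape comes from two estimates in Appendix B. Randomness in the training data spreads the marginal log odds of each item over a range of order at least $\sigma$. The interaction between test items changes the log score of a competitive labeling by order at most $\tau(1+\sigma^2)+\sqrt\tau\,\sigma$ per item. Few decisions change when the second quantity is small compared with the first.

## 5 Examples beyond the thresholds

Both examples use empty graphs, Beta$(1,1)$ priors, and features that are independent within each class. We code a feature by its *sign* $z=2x-1$. The first example concerns the threshold $\sqrt{md}$.

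**Theorem 3.** *There are positive absolute constants $C_0,c_0$ and an integer $\Lambda\ge4$ with the following property. Let $C_0\sqrt{md}\le n\le m$, $K=3$, $m_2=m$ and $m_1=m_3=\Lambda m$. Let the first sign have means $\gamma,0,-\gamma$ in the three classes, where $\gamma=\tau/\Lambda$, and let all other signs have mean zero. Then*
$$\Delta_{\rm dec}\ge c_0,\qquad{\rm err}_{\rm sim}-{\rm err}_{\rm mar}\ge c_0\,n/m.$$

*Proof.* See Appendix D.

The Bayes rule never uses class 2 in this example. The simultaneous classifier does use it, because the class with the least training data adapts most easily to the test items assigned to it.

The second example concerns the threshold $\sqrt{m^3/d}$.

**Theorem 4.** *Let $m\to\infty$, $2\le n\le m$ and $\lambda:=\tau\sigma\to\infty$. Take $K=2$ and $m_1=m_2=m$. Let every sign have mean $\gamma>0$ in class 1 and $-\gamma$ in class 2, where $d\gamma^2=\sqrt\lambda\,\sigma$. Then ${\rm err}_{\rm mar}\to0$, whereas the simultaneous classifier assigns all but $o_P(n)$ items to a single class. Moreover, $\liminf{\rm err}_{\rm sim}\ge1/4$, and ${\rm err}_{\rm sim}\to1/2$ if $n\to\infty$.*

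*Proof.* See Appendix E.

Here each item assigned to a class slightly reduces the estimation noise in all $d$ parameters of that class. The gain from pooling the test items then outweighs the evidence about their labels.

## 6 Discussion

Below the decision threshold, the search for the simultaneous optimum changes only a vanishing fraction of the marginal labels. Above it, the search can increase the error rate even when the model is correct. This concerns the joint maximum a posteriori labeling, and says nothing against rules that average over the labels of the other test items.

The thresholds are worst-case statements about orders of magnitude, and a particular problem may tolerate larger test sets. We do not claim that the exponents in (5) and (6) are optimal. As in the proof of Nyman et al. (2014a, Theorem 1), the dependence structures are treated as given. Structures learned from the same training data, and cliques of growing size, are not covered.

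## Appendix A: proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For a function $Z$ of the features, let $D(Z)$ be the Dirichlet-multinomial marginal likelihood of its observed sequence of values, where the value $z$ has hyperparameter $N2^{-d}\#\{x:Z(x)=z\}$. Suppose that $Z'$ is a function of $Z$. By the aggregation property of the Dirichlet distribution, $D(Z)/D(Z')$ is the marginal likelihood for drawing $Z$ given $Z'$, with independent Dirichlet priors for the different values of $Z'$. Stick-breaking expresses each such draw as successive binary choices with independent Beta priors, whose hyperparameters are at most $N$.

Order the cliques according to the running intersection property. Consider a clique $\mathsf C$, and let $\mathsf S$ be its intersection with the earlier cliques. Let $v$ be a node shared by its stratified edges, or any of its nodes if there are no strata, and put $\mathsf B=\mathsf C\setminus\{v\}$. A stratum on an edge $\{v,v'\}$ merges outcomes of $X_{\mathsf B}$ that differ only at $v'$. Let $L$ be the resulting group of $X_{\mathsf B}$. Equations (1) and (2) of Nyman et al. (2014a), with their hyperparameters, state that the marginal likelihood is the product over cliques of
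$$\frac{D(X_{\mathsf B})\,D(L,X_v)}{D(L)\,D(X_{\mathsf S})}.$$

If $v\notin\mathsf S$, write this as $[D(X_{\mathsf B})/D(X_{\mathsf S})]\,[D(L,X_v)/D(L)]$. It corresponds to drawing $X_{\mathsf B}$ given $X_{\mathsf S}$, and then $X_v$ given $L$.

If $v\in\mathsf S$, the outcomes in a group agree on $\mathsf S\setminus\{v\}$, since no edge in $\mathsf S$ is stratified. Thus $X_{\mathsf S}$ is a function of $(L,X_v)$. Write the factor as $[D(L,X_v)/D(X_{\mathsf S})]\,[D(X_{\mathsf B})/D(L)]$. It corresponds to drawing $L$ given $X_{\mathsf S}$, and then $X_{\mathsf B}$ given $L$.

In both cases, each draw is conditioned on information already revealed. Each of its options is compatible with the earlier draws, because earlier cliques constrain $X_{\mathsf C}$ only through $X_{\mathsf S}$. The binary choices therefore form a split model. Each of the at most $d$ cliques contributes at most $2^w$ splits, with scopes inside the clique.

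Finally, a positive distribution of the SGM factorizes over the cliques and makes $X_v$ independent of $X_{\mathsf B}$ given $L$. It is therefore generated by these draws. ∎

*Proof of Lemma 2.* The remainder in Stirling's formula for $\log\Gamma(b)$ has derivative at most $1/(12b^2)$ in absolute value. Hence, for integers $a\ge0$,
$$\log\frac{(b)_a}{b^a}=(b+a)\log(1+a/b)-a-\frac a{2b}+O(a^2/b^2).$$
Apply this to the three factors in $r$. Put $p'=p+S/(\beta+\nu)$, and let ${\rm kl}$ denote the divergence between Bernoulli distributions. Since
$$\frac{\nu_0}{\beta_0}+\frac{\nu_1}{\beta_1}-\frac\nu\beta=\frac{\sum_i(\xi_i-p)^2}{\beta p(1-p)},$$
we obtain
$$r=(\beta+\nu)\,{\rm kl}(p',p)-\frac{\sum_i(\xi_i-p)^2}{2\beta p(1-p)}+O(n^2/\beta^2).$$
The inequalities $2(p'-p)^2\le{\rm kl}(p',p)\le(p'-p)^2/(p(1-p))$ give (3).

Both $p$ and $p'=(\beta_1+\nu_1)/(\beta+\nu)$ are bounded away from 0 and 1. Taylor's formula and $|S|\le n$ therefore give
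$$(\beta+\nu)\,{\rm kl}(p',p)=\frac{S^2}{2(\beta+\nu)p(1-p)}+O(|S|^3/\beta^2)=\frac{S^2}{2\beta p(1-p)}+O(nS^2/\beta^2),$$
which proves (2). ∎

## Appendix B: proof of Theorem 1

The positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We say that a random variable $Z$ has *scale* $b$ if $\mathbb Ee^{|Z|/b}\le2$. Scales add under summation, and a variable of scale $b$ satisfies
$$\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{Cs^2b^2}\quad\text{for }|s|\le c/b \tag{7}$$
(Vershynin, 2018, Section 2.7). By Hoeffding's inequality, the square of a sum of at most $n$ independent centered variables bounded by 2 has scale $Cn$.

Put
$$h_{ik}=\log\hat P_k(X_i),\qquad g_{ik}=\max_ah_{ia}-h_{ik},\qquad G(T)=\sum_ig_{iT_i}.$$
Thus $G(T)=\log P_{\rm mar}(T^{\rm mar})-\log P_{\rm mar}(T)$.

Let $\mathcal E$ be the event that, for every class $k$, each set $A_{ju}$ of its model contains at least $m_k\kappa^{-\kappa}/2$ of its training items. On $\mathcal E$ we have $cm\le\beta_{ju}\le Cm$, so Lemma 2 applies when $n\le m$. We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z1_{\mathcal E}]$.

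**Lemma 3.** *We have $\mathbb P(\mathcal E^c)\le Cde^{-cm}$ and $\mathbb E[{\rm KL}(P_k\|\hat P_k);\mathcal E]\le b_k+C\sigma^2$.*

*Proof.* Draw the features in the order of the graph in condition 3. This shows that any prescribed values of $a$ features have probability at least $\kappa^{-a}$. Hence $P_k(A_{ju})\ge\kappa^{-\kappa}$, and Hoeffding's inequality gives the first claim.

Put $\theta_j^*=P_k(A_{j1}\mid A_j)$. By (1), every $\theta$ satisfies
$${\rm KL}(P_k\|Q_\theta)={\rm KL}(P_k\|Q_{\theta^*})+\sum_jP_k(A_j)\,{\rm kl}(\theta_j^*,\theta_j),$$
so the first term on the right equals $b_k$. On $\mathcal E$,
$${\rm kl}(\theta^*_j,p_j)\le C(\beta_{j1}-\theta_j^*\beta_j)^2/m^2.$$
The variable $\beta_{j1}-\theta_j^*\beta_j$ is a bounded constant plus a sum of $m_k$ independent, centered, bounded variables. Its second moment is at most $Cm$. Summing over $j$ proves the second claim. ∎

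The next lemma controls all labelings at once. Its second step uses the standard Hellinger supermartingale for likelihood ratios (see Jacod and Shiryaev, 2003, Chapter IV).

**Lemma 4.** *Let $n\le m$ and $\eta=\tau(\sigma+1/\sigma)+\sqrt\tau$. There are a constant $C_1=C_1(\kappa)$ and a random variable $W\ge0$ with $\mathbb E[W;\mathcal E]\le Cn\sigma\eta$ such that, on $\mathcal E$,*
$$|R(T)|\le W+C_1\tau\,G(T)\quad\text{for every labeling }T.$$

*Proof.* Condition on the true labels and on training data in $\mathcal E$. Fix a class $k$. Let $\pi_{ij}$ be the conditional probability $\pi_j(X_i)$ of Section 2, computed for the distribution $P_{Y_i}$ and the splits of class $k$. Define
$$V_{ik}=\sum_{j:\,X_i\in A_j}(\pi_{ij}-p_j)^2.$$

*Step 1: bounding $R$ in terms of $V$.* Fix a set $I$ of test items, to be assigned to class $k$. Let $\mathcal F_j$ record the blocks of $\mathcal P_j$ that contain the test items. Given $\mathcal F_{j-1}$, the set of $i\in I$ with $X_i\in A_j$ is known, and the corresponding $\xi_i$ are independent Bernoulli$(\pi_{ij})$ variables. For these items put $\zeta_i=\xi_i-\pi_{ij}$ and $a_i=\pi_{ij}-p_j$, and let $u_j=\sum_ia_i^2$. Then
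$$q_j=\sum_{i\ne i'}\zeta_i\zeta_{i'}+2\sum_i\zeta_i\sum_{i'\ne i}a_{i'}+\sum_{i\ne i'}a_ia_{i'}.$$

The first sum is conditionally centered and is bounded in absolute value by $(\sum_i\zeta_i)^2+n$, so it has scale $Cn$. The second is linear in the $\zeta_i$, with squared coefficients summing to at most $4n^2u_j$. The third is at most $nu_j$ in absolute value. The Cauchy–Schwarz inequality, (7) and Hoeffding's lemma now give
$$\mathbb E(e^{sq_j}\mid\mathcal F_{j-1})\le\exp(Cs^2n^2+C|s|nu_j)\quad\text{for }|s|\le c/n. \tag{8}$$

Let $w_j=m/(2\beta_jp_j(1-p_j))\in[c,C]$ and $H_k(I)=\sum_jw_jq_j$. Take $s=c/(n+\sqrt{nd})$ with $c$ sufficiently small. Note that $\sum_ju_j=\sum_{i\in I}V_{ik}$. Iterating (8) shows that each of the variables
$$\exp\Big(\pm sH_k(I)-Cs^2n^2d-Csn\sum_{i\in I}V_{ik}\Big)$$
has expectation at most one.

Let $Z$ be the logarithm of one plus the sum of these variables over both signs, all $k$ and all $I$. Then $Z\ge0$, and Jensen's inequality gives $\mathbb EZ\le\log(1+2K2^n)\le Cn$. For all $k$ and $I$,
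$$|H_k(I)|\le Z/s+Csn^2d+Cn\sum_{i\in I}V_{ik}.$$

Since $S_j^2\le q_j+n$, we have $\sum_jS_j^2\le C(|H_k(I)|+nd)$. By (2) and $n\le m$,
$$\Big|\sum_jr_j\Big|\le C|H_k(I)|/m+Cn^2d/m^2.$$
Take $I=\{i:T_i=k\}$ and sum over $k$. This yields
$$|R(T)|\le W_0+C\tau\sum_iV_{iT_i}, \tag{9}$$
where $W_0\ge0$ does not depend on $T$ and
$$\mathbb EW_0\le C\Big(\frac{n^2+n\sqrt{nd}}m+\frac{n^2d}{m^2}\Big)=Cn\sigma\eta.$$

*Step 2: bounding $V$ in terms of $G$.* For $p,\pi\in[0,1]$,
$$\sqrt{p\pi}+\sqrt{(1-p)(1-\pi)}\le\sqrt{1-(p-\pi)^2}\le e^{-(p-\pi)^2/2}.$$
Apply this at each split in the chain rule. It follows that
$$U_{ik}=V_{ik}+h_{ik}-\log P_{Y_i}(X_i)$$
satisfies $\mathbb Ee^{U_{ik}/2}\le1$, and hence $\mathbb EU_{ik}^+\le2$. Since $h_{iY_i}-h_{ik}\le g_{ik}$,
$$V_{ik}\le g_{ik}+W_i,\qquad W_i=\sum_aU_{ia}^++\big(\log P_{Y_i}(X_i)-h_{iY_i}\big)^+.$$

For positive distributions $P,Q$, the negative part of $\log(P/Q)$ has $P$-expectation at most $\|P-Q\|_1/2\le1$. The positive part therefore has expectation at most ${\rm KL}(P\|Q)+1$. Averaging over the training data, Lemma 3 and condition 4 give $\mathbb E[W_i;\mathcal E]\le C(1+\sigma^2)$. The lemma follows from (9) with $W=W_0+C\tau\sum_iW_i$. ∎

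We next show that marginal scores are rarely close to a tie. We use the following consequence of theorems of Rogozin and Ball (Rudelson and Vershynin, 2015, Theorem 1.2): if $a$ independent real random variables have densities bounded by $M$, their sum has density bounded by $\sqrt2M/\sqrt a$.

**Lemma 5.** *Let $d\le m^3$. For every class $k$, $x\in\mathcal X$, $y\in\mathbb R$ and $t>0$,*
$$\mathbb P\big(|\log\hat P_k(x)-y|\le t\sigma\big)\le C(t+m^{-1/2}).$$

*Proof.* Join two features if they belong to a common scope, or to a common family (a node with its parents) in condition 3. This graph has at most $Cd$ edges, so at least half of its nodes have degree at most $C$. A greedy choice among those nodes gives an independent set $\mathcal V$ with $|\mathcal V|\ge cd$. Given the features outside $\mathcal V$, those in $\mathcal V$ are independent under $P_k$, and the conditional law of each depends only on its neighbors.

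In the training matrix of class $k$, call an entry of column $v\in\mathcal V$ *free* if its row agrees with $x$ on all neighbors of $v$. Let $M_v$ be the number of free entries in the column. As in Lemma 3, all $M_v$ are at least $cm$, except with probability $Cde^{-cm}\le Cm^{-1/2}$.

Condition on all entries that are not free, and assume these lower bounds. Let $B_v$ count the free entries in column $v$ that equal $x_v$. The $B_v$ are independent binomial variables. Their success probabilities lie in $[c,1-c]$, because every outcome of $v$ and its neighbors has probability at least $c$. Thus every value of $B_v$ has probability at most $Cm^{-1/2}$.

A scope contains at most one $v\in\mathcal V$, and its other elements are then neighbors of $v$. On such a scope, a row whose entry at $v$ is free equals either $x$ or the vector $x^v$ obtained by changing coordinate $v$. Consequently, for some functions $f_v$,
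$$\log\hat P_k(x)={\rm constant}+\sum_{v\in\mathcal V}f_v(B_v).$$

Increasing $B_v$ by one replaces a copy of $x^v$ by $x$ on these scopes. For a split with $x\in A_{ju}$, this cannot decrease $\beta_{ju}$ or increase $\beta_{j,1-u}$. Hence no factor $\beta_{ju}/\beta_j$ of $\hat P_k(x)$ decreases. At the first split that separates $x$ from $x^v$, the numerator increases by one and the denominator is unchanged. Therefore
$$f_v(b+1)-f_v(b)\ge\frac1{m_k+\kappa}\ge\delta:=\frac1{2\kappa m}.$$

Add to each $f_v(B_v)$ an independent uniform variable on $(-\delta/2,\delta/2)$. Each resulting variable has density at most $C/(\delta\sqrt m)\le C\sqrt m$, so their sum has density at most $C/\sigma$. By Chebyshev's inequality, the total added noise is at most $\delta\sqrt d$ in absolute value with probability at least $1/2$. The conditional probability of the event in the lemma is thus at most
$$C(t\sigma+\delta\sqrt d)/\sigma\le C(t+m^{-1/2}).\qquad∎$$

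*Proof of (4).* We may assume $n\le m$. On $\mathcal E$, (3) gives $|r|\le Cn^2/m$ for each of the at most $Cd$ terms of $R(T)$. Also, $\mathbb P(\mathcal E^c)\le Cd/m$.

*Proof of (5).* We may assume that $\eta$ is smaller than a suitable constant. Then $n\le m$, $C_1\tau\le1/2$ and $\tau\sigma\le1$. The last inequality gives $d\le m^3$, so $\mathbb P(\mathcal E^c)\le Cm^{-1/2}$.

Let $P_{\rm sim}(T)\ge P_{\rm sim}(T^{\rm mar})$. Since $G(T^{\rm mar})=0$, Lemma 4 gives, on $\mathcal E$,
$$G(T)\le R(T)-R(T^{\rm mar})\le2W+G(T)/2.$$
Hence
$$\mathbb E[G(T);\mathcal E]\le Cn\sigma\eta. \tag{10}$$

We conclude with the usual margin argument (Mammen and Tsybakov, 1999). Let $\rho_i=\min_{a\ne b}|h_{ia}-h_{ib}|$. For each pair $a\ne b$, condition on $X_i$ and the training data of class $b$, and apply Lemma 5 to class $a$. This gives $\mathbb P(\rho_i\le t\sigma)\le C(t+m^{-1/2})$.

If $T_i\ne T_i^{\rm mar}$, then $g_{iT_i}\ge\rho_i$. Thus
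$$\#\{i:T_i\ne T_i^{\rm mar}\}\le\#\{i:\rho_i\le t\sigma\}+\frac{G(T)}{t\sigma},$$
and $\Delta_{\rm dec}\le C(t+m^{-1/2}+\eta/t)$. Take $t=\sqrt\eta$ and use $m^{-1/2}\le\sqrt\tau\le\eta$.

*Proof of the bounds on error rates.* For the comparison with the Bayes rule, we may assume that $\sigma\le1$ and that $\tau$ is small. The derivation of (10) then still applies.

Put $\phi_k=P_k/\sum_aP_a$ and $\hat\phi_k=\hat P_k/\sum_a\hat P_a$. Given all observed data, $Y_i$ has distribution $\phi(X_i)$. Its excess probability of being misclassified is
$$\max_k\phi_k(X_i)-\phi_{T_i}(X_i)\le2\|\phi(X_i)-\hat\phi(X_i)\|_1+g_{iT_i},$$
where we used $1-e^{-g}\le g$. By the triangle inequality, the mean of $\|\phi(X_i)-\hat\phi(X_i)\|_1$ given the training data is at most $(2/K)\sum_k\|P_k-\hat P_k\|_1$.

Pinsker's inequality, Lemma 3 with $b_k=0$, and (10) now bound the excess error rate by
$$C(\sigma+\sigma\eta+m^{-1/2})\le C(\sigma+\tau).$$
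This applies to $T^{\rm mar}$ as well.

For (6) we may assume $\tau\le1$. If $\sigma\le\sqrt\tau$, the bound just proved gives $\Delta_{\rm err}\le C\sqrt\tau$. Otherwise $\tau/\sigma\le\sqrt\tau$, and (6) follows from (5). ∎

## Appendix C: proof of Theorem 2

The conditions in (b) and (c) are equivalent to $\tau(\sigma+1/\sigma)\to0$ and $\tau(1+\sigma)\to0$, respectively. Each implies $\tau\to0$. The bounds of Theorem 1 increase with $n$, so all three conditions are sufficient.

*Necessity in (a).* Pass to a subsequence on which $n^2d/m$ is bounded away from zero. This remains true after replacing $n$ by $\min\{n,\lfloor\sqrt m\rfloor\}$.

Take two classes with $m$ training items each, empty graphs and Beta$(1,1)$ priors. Let the features be independent Bernoulli$(3/4)$ in class 1 and independent Bernoulli$(1/4)$ in class 2. Each column of the test matrix then consists of independent fair bits. Let $T$ assign every item to class 1, and consider the term $r$ of one feature.

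Except with probability $Ce^{-cm}$, we have $p\in[2/3,5/6]$. In that case
$$\mathbb E(q\mid p)=n(n-1)(p-1/2)^2\ge n^2/72.$$
Moreover, $|r|\le Cn^2/m$, and the error in (2) is $O(n^3/m^2)=o(n^2/m)$. In all cases, $|r|\le n\log(m+n+2)$. Hence, for large $m$,
$$\mathbb Er\ge cn^2/m,\qquad(\mathbb Er^2)^{1/2}\le Cn^2/m.$$

Summing over the features gives $\mathbb ER(T)\ge cn^2d/m$, and Minkowski's inequality gives $(\mathbb ER(T)^2)^{1/2}\le Cn^2d/m$. By the Paley–Zygmund inequality, $R(T)\ge\mathbb ER(T)/2$ with probability bounded away from zero. Thus $\Delta_{\rm sco}$ does not tend to zero.

*Necessity in (b) and (c).* We use Theorems 3 and 4, whose proofs do not depend on Theorem 2. Theorem 4 implies that there is a constant $C_*$ such that its example has $\Delta_{\rm dec}\ge\Delta_{\rm err}\ge1/5$ whenever $2\le n\le m$ and $\min\{m,\tau\sigma\}\ge C_*$. Otherwise, a sequence of exceptions would contradict that theorem.

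Suppose that the condition in (b) or (c) fails, and pass to a subsequence on which the corresponding quantity is bounded away from zero. In either case, $\tau(\sigma+1/\sigma)$ is bounded away from zero. On a further subsequence, either $\sigma$ is bounded away from zero or $\sigma\to0$.

For a small constant $\delta\in(0,1)$, put $m'=\lfloor\delta m\rfloor$ and $n'=\min\{n,m'\}$. For large $m$, the examples of Section 5 with sizes $(m',n',d)$ are $\kappa$-regular with training size $m$, where $\kappa$ depends only on $\delta$.

If $\sigma$ is bounded away from zero, so is $\tau\sigma$. For small enough $\delta$,
$$\frac{n'}{m'}\sqrt{\frac d{m'}}\ge\frac{\min\{\tau\sigma,\sigma\}}{\sqrt\delta}\ge C_*.$$
The example of Theorem 4 then shows that neither the decisions nor the error rates are uniformly equivalent.

If $\sigma\to0$, then $\tau/\sigma$ is bounded away from zero. For small enough $\delta$ and large $m$,
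$$\frac{n'}{\sqrt{m'd}}\ge\min\Big\{\frac\tau{\sigma\sqrt\delta},\sqrt{m'/d}\Big\}\ge C_0.$$
Theorem 3 gives $\Delta_{\rm dec}\ge c_0$ and $\Delta_{\rm err}\ge c_0\min\{\tau,1\}$. If the subsequence came from the failure of (c), then $\tau$ is bounded away from zero, and so is $\Delta_{\rm err}$. ∎

## Appendix D: proof of Theorem 3

It suffices to bound the lower limits of $\Delta_{\rm dec}$ and $({\rm err}_{\rm sim}-{\rm err}_{\rm mar})/\tau$ below by a positive absolute constant along every sequence with $n\le m$ and $\tau/\sigma\to\infty$. The existence of $C_0$ then follows by contradiction. For fixed $\Lambda$, such a sequence has $m,n\to\infty$, $d=o(n)$ and $\sigma=o(\gamma)$.

*The marginal score.* The test items are uniformly distributed on $\mathcal X$. An item whose first sign is $z$ has posterior class probabilities
$$\tfrac13(1+\gamma z,\ 1,\ 1-\gamma z). \tag{11}$$

Put $\ell_i=\max_k|h_{ik}-\log P_k(X_i)|$. The uniform distribution is at most $2P_k$ pointwise, and
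$$\mathbb E_P|\log(P/Q)|\le{\rm KL}(P\|Q)+\|P-Q\|_1.$$
Lemma 3 and Pinsker's inequality therefore give $\sum_i\ell_i=O_P(n\sigma)=o_P(n\gamma)$.

The logarithms of the two largest entries in (11) differ by at least $\gamma/2$. Hence $T^{\rm mar}$ agrees with the Bayes rule on all but $o_P(n)$ items. The logarithms of any two entries differ by at most $3\gamma$. Hence, with probability tending to one,
$$\max_TG(T)\le3n\gamma+2\sum_i\ell_i\le\frac4\Lambda\,\frac{n^2}m. \tag{12}$$

*The simultaneous score.* Let $z_i$ be the sign vector of test item $i$, and let $\mu_k$ be the vector of predictive sign means $2p_j-1$ in class $k$. Since $\gamma\le1/4$ and $d=o(m)$, all $\|\mu_k\|_2$ are at most $1/2$ with probability tending to one. Lemma 2 then applies with $\varepsilon=1/4$, so its constant does not depend on $\Lambda$.

An $n\times d$ matrix of independent fair signs with $d\le n$ has operator norm at most $C\sqrt n$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). On these events, every set $I$ of items assigned to class $k$ satisfies
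$$\sum_jS_j^2=\tfrac14\Big\|\sum_{i\in I}(z_i-\mu_k)\Big\|_2^2\le Cn|I|.$$
Let $n_2(T)$ be the number of items that $T$ assigns to class 2. By (3), there is an absolute constant $C_2$ such that, for all $T$,
$$R(T)\le C_2\frac{n^2}m\Big(\frac1\Lambda+\frac{n_2(T)}n+\frac dn\Big). \tag{13}$$

Let $T'$ assign the items with first sign $+1$ to class 2 and the others to class 3. The first feature of class 2 then has $S=(1/4+o_P(1))n$ and $\beta+\nu\le2m+2$. The lower bound in (3), applied to all terms, gives
$$R(T')\ge\Big(\frac1{16}-o_P(1)\Big)\frac{n^2}m.$$
By optimality and (12), $R(T^{\rm sim})\ge R(T')-4n^2/(\Lambda m)$.

Choose $\Lambda$ so that $(C_2+4)/\Lambda\le1/32$. Then (13) implies $n_2(T^{\rm sim})\ge n/(64C_2)$ with probability tending to one. Since $n_2(T^{\rm mar})=o_P(n)$, this bounds $\Delta_{\rm dec}$ from below.

By (11), each assignment to class 2 has excess error probability $\gamma/3$, while the excess error rate of $T^{\rm mar}$ is $o(\gamma)$. Therefore
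$$\liminf\frac{{\rm err}_{\rm sim}-{\rm err}_{\rm mar}}{\tau}\ge\frac1{192\Lambda C_2}.\qquad∎$$

## Appendix E: proof of Theorem 4

All constants here are absolute. Since $\sigma\ge\lambda\to\infty$, we eventually have $\gamma^2=\sqrt\lambda/(m\sigma)\le1/m$.

After $M$ signs of a feature have been observed, the predictive probability of a new sign $z$ is $(1+z\mu)/2$, where $\mu$ is the sum of the observed signs divided by $M+2$. We use the identity
$$\log(1+z\mu)=z\operatorname{artanh}\mu+\tfrac12\log(1-\mu^2). \tag{14}$$
If $m\le M\le2m$ and the signs are independent with means $\pm\gamma$, then
$$\mathbb E\mu^6\le Cm^{-3},\qquad\mathbb P(|\mu|>1/2)\le Ce^{-cm},\qquad|\log(1+z\mu)|\le\log(2m+2). \tag{15}$$

*The marginal classifier.* For an item from class 1, $h_{i1}-h_{i2}$ is a sum of $d$ independent copies of $\log(1+z\mu_1)-\log(1+z\mu_2)$, where $\mu_2$ is distributed as $-\mu_1$. By (14), each copy has mean $2\gamma\,\mathbb E\operatorname{artanh}\mu_1$.

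The function $\operatorname{artanh}u-u$ is odd and increasing, and $\mu_1$ stochastically dominates a symmetric variable. The mean is therefore at least $2\gamma\,\mathbb E\mu_1\ge\gamma^2$. By (15), the variance is at most $C/m$. Chebyshev's inequality and the symmetry between the classes give
$${\rm err}_{\rm mar}\le\frac{C\sigma^2}{(d\gamma^2)^2}=\frac C\lambda\to0.$$

*The mean of the simultaneous score.* Condition on the true labels, and put $F(T)=\log P_{\rm sim}(T)+nd\log2$. Suppose that $T$ assigns $n_k$ items to class $k$. Adding these items one at a time expresses $F(T)$ as a sum of terms $\log(1+z\mu)$, one for each feature, class $k$, and $M=m,\dots,m+n_k-1$.

Expand such a term to fifth order in $z\mu$. By (15), the expected remainder is $O(m^{-3})$. The power $(z\mu)^l$ is $(M+2)^{-l}$ times a sum of $M^l$ monomials of even degree in independent signs. After squares are cancelled, each monomial either equals one or contains at least two distinct signs. Thus $\mathbb E(z\mu)^l$ differs by at most $\gamma^2$ from its value for fair signs. For fair signs the odd moments vanish, so
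$$\mathbb E\log(1+z\mu)=a(M)+O(\gamma^2+m^{-3}),$$
where
$$a(M)=-\frac M{2(M+2)^2}-\frac{3M^2-2M}{4(M+2)^4}.$$

For large $m$, we have $a'\ge c/m^2$ on $[m,2m]$. Let $T^0$ assign every item to class 1. Uniformly in $T$,
$$\begin{aligned}\mathbb EF(T^0)-\mathbb EF(T)&=d\sum_{t=0}^{n_2-1}\big[a(m+n_1+t)-a(m+t)\big]+O\big(nd(\gamma^2+m^{-3})\big)\\&\ge c\,\frac{dn_1n_2}{m^2}-Cnd(\gamma^2+m^{-3}).\end{aligned} \tag{16}$$

*The fluctuations of the simultaneous score.* Fix $T$, a feature, and a class that receives $\nu\ge1$ test items. Let $f$ be their contribution to $F(T)$. Let $\mu$ be computed from the training data alone, and let $U$ be the sum of the $\nu$ test signs. We claim that
$$|f|\le C\sqrt\tau\,(1+m\mu^2+U^2/n). \tag{17}$$

If $|\mu|\le1/2$, write $f=U\operatorname{artanh}\mu+\frac\nu2\log(1-\mu^2)+r$. Since $2S=U-\nu\mu$, (3) gives
$$|f|\le C\big(|U\mu|+n\mu^2+(U^2+n)/m\big),$$
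which implies (17).

If $|\mu|>1/2$, use $\beta_0,\beta_1\ge1$ to obtain
$$2^\nu\ge e^f\ge\frac{2^\nu\nu_0!\,\nu_1!}{(m+2)_\nu}\ge\frac{\nu!}{(3m)^\nu}\ge\Big(\frac\nu{3em}\Big)^\nu.$$
Thus $|f|\le C\sqrt{nm}=C\sqrt\tau\,m$, and (17) follows from $m\le4m\mu^2$.

As $\gamma^2\le1/m$ and $n\le m$, both $m\mu^2$ and $U^2/n$ have scale $C$. Hence $F(T)$ is a sum of $d$ independent variables of scale $C\sqrt\tau$. Apply (7) with $s=\pm1/\sigma$, which is allowed because $\sigma\to\infty$. Summing the exponential moments over the $2^n$ labelings and using Jensen's inequality gives
$$\mathbb E\max_T|F(T)-\mathbb EF(T)|\le\sigma\big((n+1)\log2+C\tau d/\sigma^2\big)\le Cn\sigma. \tag{18}$$

*Conclusion.* Now let $n_1,n_2$ be the class sizes under $T^{\rm sim}$. Combine $F(T^{\rm sim})\ge F(T^0)$ with (16) and (18), and divide by $dn^2/m^2=n\lambda\sigma$. This gives
$$\mathbb E\,\frac{n_1n_2}{n^2}\le C\big(\lambda^{-1}+\lambda^{-1/2}+m^{-1}\big)\to0,$$
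uniformly in the true labels. Hence $\mathbb E\min\{n_1,n_2\}=o(n)$.

Let $B\sim{\rm Bin}(n,1/2)$ count the test items whose true class is 1. The number of errors of $T^{\rm sim}$ differs by at most $\min\{n_1,n_2\}$ from either $B$ or $n-B$. Since
$$\mathbb E\,\frac{\min\{B,n-B\}}n\ge\mathbb E\,\frac{B(n-B)}{n(n-1)}=\frac14,$$
we obtain $\liminf{\rm err}_{\rm sim}\ge1/4$. If $n\to\infty$, then $B/n\to1/2$ in mean, and so ${\rm err}_{\rm sim}\to1/2$. ∎
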